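# Optimal number of subproblems in dimensionality reduction schemes based on polynomial curves and affine planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many low-dimensional subproblems must be solved, in the worst case, to minimize a Lipschitz function over the $N$-dimensional cube. The nested scheme uses subproblems parallel to the coordinate axes. It is compared with the best scheme whose subproblems are placed freely, in the limit of high accuracy. For randomized schemes of fixed reliability less than one, polynomial curves of degree at most $d$ reduce the number of univariate subproblems by a factor of order $d\,N^{1/2-1/(4d)}$, uniformly in $d$ and $N$. For affine planes of fixed dimension $k\ge2$ the factor is of order $N^{(k-1)/2}$. Both orders are exact. Deterministic schemes achieve savings of the same orders and cannot exceed them by more than a factor $O(\ln N)$. For lines and two-dimensional planes, the best guaranteed success probability of one random subproblem is found with its exact constant as $N\to\infty$. All estimates count subproblems, not function evaluations.

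*Keywords:* Global optimization, dimensionality reduction, nested scheme, polynomial curves, random embeddings, operational characteristics.

*MSC:* 90C26, 65K05, 52C17

## 1. Introduction

Consider the problem of finding

$$f^*=\min_{y\in Q}f(y),\qquad Q=Q_N=[-\tfrac12,\tfrac12]^N,\tag{1}$$

with an error of at most $\varepsilon$. The only prior information on $f$ is the Lipschitz condition in the Euclidean norm,

$$|f(y')-f(y'')|\le L\|y'-y''\|,\qquad y',y''\in Q.\tag{2}$$

Grishagin, Israfilov and Sergeyev [1] compare two ways of reducing this problem to univariate ones. The nested scheme, classical [2] or adaptive [3], evaluates $f$ on many segments parallel to one axis. The Peano scheme [2] uses a single, highly oscillating curve. Subproblems of larger dimension occur in block-recursive schemes [4] and in the method of random embeddings, whose success probability is estimated in [5] for Gaussian subspaces.

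The two schemes of [1] are extreme cases of a trade-off between the number of subproblems and their geometric complexity. This suggests a question. *How many subproblems are necessary if each is posed on a polynomial curve of given degree, or on a plane of given dimension, and how far is the nested scheme from this minimum?* The known complexity bounds, minimax [6] or instance-dependent [7, 8], count evaluations of $f$. The number of subproblems is the appropriate cost when a call to the low-dimensional solver is the basic operation.

We show that, as $\varepsilon\to0$, the best saving over the nested scheme is governed by

$$G(N)=\begin{cases}d\,N^{1/2-1/(4d)}&\text{for curves of degree at most }d,\\ N^{(k-1)/2}&\text{for planes of fixed dimension }k\ge2.\end{cases}\tag{3}$$

The saving is of exact order $G(N)$ for randomized schemes of fixed reliability less than one. For deterministic schemes it lies between constant multiples of $G(N)$ and $G(N)\ln N$. Thus lines, parabolas and cubics give the exponents $1/4$, $3/8$ and $5/12$, and the exponent $1/2$ is reached when $d$ is of order $\ln N$.

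The closest earlier results are geometric. Bang's plank theorem [9] implies that parallel lines are optimal among deterministic line schemes when $N=2$. Bezdek and Litvak [10] proved that cylinders with $k$-dimensional generators covering a convex body have total base volume at least $\binom Nk^{-1}$ times its smallest $(N-k)$-dimensional projection. Recent economical covers of the tetrahedron are given in [11].

Elboim and Klartag [12] proved that every subset of $Q$ of volume $1/2$ meets some line in length at least $cN^{1/4}$, and that a spherical shell shows this order to be sharp. They ask what happens for planes and polynomial curves. Theorems 2 and 3 below answer that question for the cube. The use of the shell and of coordinatewise random perturbations comes from [12]. The new ingredients are a perturbation that preserves the uniform distribution exactly on a whole sphere of parameters, and a length bound for polynomial curves that is uniform in the degree.

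Section 2 defines the schemes and the comparison criteria. Section 3 determines the order of the saving. Section 4 finds exact constants for random lines and two-dimensional planes, and Section 5 concludes.

## 2. Schemes of reduction to curves and planes

We fix one of the following classes of *admissible sets* in $\mathbb R^N$:

- the images of nonconstant polynomial maps $\mathbb R\to\mathbb R^N$ of degree at most $d$, in which case we put $k=1$;
- the affine planes of dimension $k\ge2$.

Throughout, $N>k$. Positive constants $c,C$ depend only on $k$, so they are absolute for curves. We write $|\cdot|$ for volume, $|\cdot|_j$ for $j$-dimensional Hausdorff measure, and $\omega_j$ for the volume of the unit ball in $\mathbb R^j$. Put

$$\rho=\varepsilon/L,\qquad v=v(\rho)=\omega_{N-k}\rho^{N-k},\qquad \eta=N^{-1/2}.\tag{4}$$

A *scheme* chooses admissible sets $S_1,\dots,S_K$ one after another and minimizes $f$ exactly on each $S_j\cap Q$. A choice may depend on randomization and on the entire restriction of $f$ to the preceding sets. The scheme succeeds if the least value found is at most $f^*+\varepsilon$.

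Let $K_{\rm det}(\rho)$ be the least $K$ for which a deterministic scheme succeeds for all $f$ satisfying (2). For $0<P<1$, let $K(\rho,P)$ be the least $K$ for which a randomized scheme succeeds with probability at least $P$ for every such $f$. The relation between $K$ and $P$ is a worst-case form of the operational characteristic used in [1].

The standard adversary argument (cf. [6]) turns these numbers into covering quantities. By (2), a scheme succeeds if some $S_j\cap Q$ passes within $\rho$ of a minimizer. Conversely, let $S_j$ be the sets chosen for $f\equiv0$, and take $y\in Q$ and $\rho_1>\rho$. If all the sets $S_j\cap Q$ are at distance at least $\rho_1$ from $y$, the scheme makes the same choices for $f(x)=\min\{0,L(\|x-y\|-\rho_1)\}$ and fails. Let $\rho_1\downarrow\rho$. It follows that $K_{\rm det}$ is the least number of sets $S_j\cap Q$ whose closed $\rho$-neighbourhoods cover $Q$, and that a scheme of reliability $P$ covers each point with probability at least $P$.

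The best guaranteed success probability of one subproblem is therefore

$$p(\rho)=\sup\ \inf_{y\in Q}\Pr\{\operatorname{dist}(y,S\cap Q)\le\rho\},\tag{5}$$

where the supremum is over distributions of an admissible set $S$. Selecting one of the sets $S_j$ at random gives the left inequality below, and independent repetition gives the right one:

$$\frac{P}{p(\rho)}\le K(\rho,P)\le1+\frac{1}{p(\rho)}\ln\frac1{1-P}.\tag{6}$$

Let $\theta_n$ be the least density of a covering of $\mathbb R^n$ by equal balls. The least number of balls of radius $\rho$ covering a compact set $B\subset\mathbb R^n$, multiplied by $\omega_n\rho^n$, tends to $\theta_n|B|$ as $\rho\to0$ when $B$ is Jordan measurable [13]. By outer approximation, its upper limit is at most $\theta_n|B|$ for every compact $B$. The bounds of Coxeter–Few–Rogers and Rogers [14] state that

$$cn\le\theta_n\le Cn\ln(2n).\tag{7}$$

Call a scheme *nested* if all its sets are translates of the span of the last $k$ coordinate vectors. The other coordinates may be selected by any rule, so the classical and adaptive versions are both included. Such a scheme covers $Q_{N-k}$ by balls. Hence the best nested schemes have

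$$p^{\rm nest}(\rho)\sim v(\rho),\qquad K^{\rm nest}_{\rm det}(\rho)\sim\theta_{N-k}/v(\rho),\qquad\rho\to0.\tag{8}$$

For the first relation, the upper bound follows by comparing volumes. The lower bound follows by choosing a uniform point in the $\rho$-neighbourhood of $Q_{N-k}$ and projecting it onto that cube.

Our schemes are assembled from families of translates. A *bundle* is a set $B+S$, where $S$ is admissible and the *base* $B$ is a compact subset of an affine subspace of dimension $N-k$. Its *cost* is $|B|_{N-k}$. Let $\tau_N$ be the infimum of the total cost of a finite cover of $Q_N$ by bundles. The nested scheme corresponds to one bundle of cost 1.

Even with lines this can be improved for $N=3$. Cover the slab $|y_1-y_2|\le1-1/\sqrt2$ by lines parallel to $(1,1,0)$, at cost $\sqrt2-1$. Cover the two remaining triangular prisms by lines parallel to the third axis, at cost $1/4$ each. The total is $\sqrt2-1/2<1$.

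## 3. Complexity of the reduction schemes

We begin with the passage from bundles to schemes.

**Theorem 1.** *For either admissible class,*

$$\limsup_{\rho\to0}vK_{\rm det}\le\theta_{N-k}\tau_N,\qquad \liminf_{\rho\to0}p/v\ge1/\tau_N.\tag{9}$$

PROOF. The points within $\rho$ of the boundary of $Q$ can be served by $O(\rho^{-(N-k-1)})$ admissible sets. To see this, take the hyperplanes at distance $\rho/2$ inside the facets and, in each of them, a $\rho/2$-dense family of coordinate $k$-planes. These sets add $o(1/v)$ to a deterministic count. In the randomized case, we use a uniformly chosen one of them with probability $\sqrt\rho$. Each point of the boundary layer is then served with probability of order at least $v/\sqrt\rho$. It remains to consider points whose $\rho$-ball lies in $Q$.

Let the bundles $B_j+S_j$ cover $Q$. Cover each $B_j$ by balls of radius $\rho$ in its affine subspace, and use the sets $b+S_j$ with $b$ running over the centres. This proves the first inequality.

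For the second, let $B_j^\rho$ be the $\rho$-neighbourhood of $B_j$ in that subspace. Choose $j$ with probability proportional to $|B_j^\rho|_{N-k}$, and then choose $b$ uniformly in $B_j^\rho$. The set $b+S_j$ passes within $\rho$ of a given point with probability at least $v/\sum_j|B_j^\rho|_{N-k}$. The denominator tends to the total cost. ∎

The saving is limited because most of the cube lies in the shell

$$H=\{y\in\mathbb R^N:\ \big|\|y\|^2-N/12\big|\le\sqrt N\}.\tag{10}$$

**Theorem 2.** *Every admissible set $S$ satisfies $|S\cap H|_k\le C\,G(N)$. For curves one can take $C=30$.*

PROOF. A plane meets $H$ in a set isometric to $\{s\in\mathbb R^k:a\le\|s\|^2\le b\}$, where $b\le2N$ and $b-a\le2\sqrt N$. For $k\ge2$ its measure is at most $k\omega_k(2N)^{k/2-1}\sqrt N$, as required.

Now let $S=\gamma(\mathbb R)$ be a curve. Since $G$ increases with $d$, we may assume that the degree is exactly $d$. Put

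$$g=(1,\gamma/\sqrt N),\qquad \Pi=\|g\|^2,\qquad I=\{t\in\mathbb R:|\Pi(t)-13/12|\le\eta\}.$$

Then $I=\gamma^{-1}(H)$ and $1\le\Pi\le3$ on $I$. It suffices to prove

$$\int_I\|g'\|\,dt\le30\,d\,\eta^{1/(2d)}.\tag{11}$$

The component of $g'$ along $g$ equals $(\sqrt\Pi)'$. Since $\Pi$ has at most $2d$ intervals of monotonicity, this component contributes at most $2d\eta$.

For the orthogonal component we use an inequality of Bernstein–Szegő type (cf. [15]), whose proof we include. The polynomial $\Pi$ has no real zeros. Hence $\Pi=|E|^2$ on $\mathbb R$, where $E$ has degree $d$ and zeros $z_1,\dots,z_d$ in the upper half-plane. A continuous argument $\alpha$ of $E$ satisfies

$$\alpha'(t)=\sum_{j=1}^d\frac{\operatorname{Im}z_j}{|t-z_j|^2},\tag{12}$$

and increases by $d\pi$ over $\mathbb R$.

Fix $t_0$ and write $e^{-i\alpha(t_0)}E=E_1+iE_2$ with real polynomials $E_1,E_2$. For all but finitely many $t_0$, the polynomial $E_1=|E|\cos(\alpha-\alpha(t_0))$ has $d$ simple real zeros $s_j$. At these zeros $|E_1'|=|E|\alpha'$. Differentiating the partial fraction expansion of $E_2/E_1=\tan(\alpha-\alpha(t_0))$ gives

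$$\alpha'(t_0)=\sum_j\frac1{\alpha'(s_j)(t_0-s_j)^2}.\tag{13}$$

Let $e$ be a unit vector orthogonal to $g(t_0)$, and put $h=\langle g,e\rangle$. Then $h(t_0)=0$ and $|h|\le|E|$ on $\mathbb R$. The residue of $h/E_1$ at $s_j$ therefore has modulus at most $1/\alpha'(s_j)$. Differentiating its partial fraction expansion and using (13), we obtain

$$|h'(t_0)|/|E(t_0)|=|(h/E_1)'(t_0)|\le\alpha'(t_0).$$

Thus the orthogonal component contributes at most $\sqrt3\int_I\alpha'\,dt$.

To estimate this integral, fix $z=z_j$. The substitution $\zeta=(t-\bar z)/(t-z)$ maps $\mathbb R$ injectively into the unit circle, with $|\zeta'|=2\operatorname{Im}z/|t-z|^2$. The function

$$\Psi(\zeta)=(\zeta-1)^{2d}\Big[\Pi\Big(z+\frac{z-\bar z}{\zeta-1}\Big)-\frac{13}{12}\Big]$$

is a polynomial of degree $2d$ with leading coefficient $-13/12$. On $\zeta(I)$ it satisfies $|\Psi|\le a^{2d}$, where $a=2\eta^{1/(2d)}$.

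Pólya's theorem [16] states that the set where a monic polynomial of degree $n$ has modulus at most $a^n$ projects onto every line in measure at most $4a$. The length of a subset of the circle is at most twice the sum of the measures of its two coordinate projections. Hence $|\zeta(I)|_1\le16a$, and (12) gives $\int_I\alpha'\,dt\le16d\eta^{1/(2d)}$. Since $2+16\sqrt3<30$, (11) follows. ∎

The next assertion shows that every large subset of the cube contains a piece of the same order.

**Theorem 3.** *Let $0<\delta<1$. There is $N_0=N_0(k,\delta)>k$, independent of $d$, such that the following holds for $N\ge N_0$ and every Borel set $A\subset Q$ with $|A|\ge\delta$.*

*(a) Some admissible set $S$ satisfies $|A\cap S|_k\ge c\delta^2G(N)$.*

*(b) Some bundle $B+S$ of positive cost satisfies*

$$|A\cap\operatorname{int}(B+S)|\ge c\delta^2G(N)\,|B|_{N-k}.\tag{14}$$

PROOF. *Step 1. A random affine map.* Put $m=\max\{k,2\}$, $r_0=1/8$ and $\psi(x)=(1/2-2|x|)_+$, so that $\int\psi=1/8$. Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and put $\psi_r(x)=\mathbb E\psi(x-rU_1)$.

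Take $N$ independent pairs $(X_i,W_i)\in\mathbb R\times\mathbb R^m$ distributed as follows.

- With probability $1/8$, the variable $X_i$ has density $8\psi$, and $W_i$ is an independent copy of $U$.
- With probability $7/8$, we have $W_i=0$, and $X_i$ has density $\frac87(1-\psi_{r_0})$ on $[-\frac12,\frac12]$.

For $\|w\|\le1/4$, the variable $X_i+\langle W_i,w\rangle$ lies in $[-\frac12,\frac12]$ and has density

$$\pi_w=1+\psi_{\|w\|}-\psi_{r_0}.\tag{15}$$

It is exactly uniform whenever $\|w\|=r_0$. On the layer

$$D=\{w\in\mathbb R^m:\ r_0^2\le\|w\|^2\le r_0^2(1+\eta)\}$$

we have $|\pi_w-1|\le2(\|w\|-r_0)\le\eta/8$. Consequently

$$\int\frac1{\pi_w}=1+\int\frac{(\pi_w-1)^2}{\pi_w}\le1+\frac1{32N}.$$

Let $W$ be the matrix with rows $W_i$. The Cauchy–Schwarz inequality gives

$$|A|^2\le\Pr\{X+Ww\in A\}\Big(\int1/\pi_w\Big)^N\le2\Pr\{X+Ww\in A\}.$$

Let $\Omega$ be the event that the least singular value of $W$ is at least $\sqrt{N/(16m)}$. By the law of large numbers, $W^{\mathsf T}W/N\to\mathrm{Id}/(8m)$ in probability. Therefore, for $N\ge N_0(k,\delta)$,

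$$\Pr(\Omega\cap\{X+Ww\in A\})\ge\delta^2/4\qquad\text{for all }w\in D.\tag{16}$$

*Step 2. The parameter set $\Sigma\subset D$.* For planes take $\Sigma=D$. Then $|\Sigma|_k\ge c\eta$.

For curves identify $\mathbb R^2$ with $\mathbb C$ and use the polynomial of the Butterworth filter [17],

$$q(t)=\prod_{j=1}^d\big(t-e^{i\pi(2j-1)/(2d)}\big),\qquad |q(t)|^2=1+t^{2d}\quad(t\in\mathbb R).\tag{17}$$

It is injective on $T=[0,\eta^{1/(2d)}]$ because $|q|$ strictly increases there, and $\Sigma=r_0q(T)$ lies in $D$. On $T$,

$$|q'|\ge(\arg q)'\ge\frac14\sum_{j=1}^d\sin\frac{(2j-1)\pi}{2d}=\frac1{4\sin(\pi/(2d))}\ge\frac d{2\pi}.$$

Hence $|\Sigma|_1\ge cd\eta^{1/(2d)}$. In both cases $N^{k/2}|\Sigma|_k\ge cG(N)$.

*Step 3. Averaging.* Integrate (16) over $\Sigma$. The conditional distribution of $X$ given $W$ is absolutely continuous. Thus there are a matrix $W$ satisfying $\Omega$ and a set of points $x$ of positive volume for which

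$$|A\cap(x+W\Sigma)|_k\ge\Big(\frac N{16m}\Big)^{k/2}\frac{\delta^2}4|\Sigma|_k\ge\lambda_0:=c\delta^2G(N).\tag{18}$$

This proves (a).

*Step 4. The bundle.* Write $W\Sigma=\gamma(T)$, where $\gamma=r_0Wq$ for curves, while $\gamma(t)=Wt$ and $T=D$ for planes. For a $k$-dimensional subspace $M$, let $J(t)$ be the absolute Jacobian of the projection of $\gamma$ onto $M$.

For planes take $M=\operatorname{range}W$. For curves let $e_1,e_2$ be an orthonormal basis of $\operatorname{range}W$. Since $\|\gamma'\|\le|\langle\gamma',e_1\rangle|+|\langle\gamma',e_2\rangle|$, one of the lines $M=\mathbb Re_i$ retains half of the bound (18) on a set of $x$ of positive volume. Delete from $T$ small open neighbourhoods of the finitely many zeros of $J$. In both cases we now have $J>0$ on the compact set $T$, and

$$\int_T\mathbf 1_A(x+\gamma(t))J(t)\,dt\ge\lambda_0/4\tag{19}$$

on a set of $x$ of positive volume. By Fubini's theorem, this set contains compact subsets $B$ of a translate of $M^\perp$ with $|B|_{N-k}>0$ and arbitrarily small diameter.

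The map $(b,t)\mapsto b+\gamma(t)$ on $M^\perp\times\mathbb R^k$ has absolute Jacobian $J(t)$. It is injective on the compact set $\{0\}\times T$ and is a local diffeomorphism at each point of that set. It is therefore injective on a neighbourhood of that set. For $B$ of small diameter, a change of variables in (19) gives

$$|A\cap(B+\gamma(T))|\ge\lambda_0|B|_{N-k}/4.$$

Finally, replace the base by a compact neighbourhood of $B$ in its affine subspace, of at most twice the measure. The resulting bundle, with $S=\gamma(\mathbb R^k)$, contains $B+\gamma(T)$ in its interior. ∎

Theorem 3 gives no control over a small uncovered remainder. We cover the remainder by means of coordinates held in reserve.

**Theorem 4.** *For all $N>k$ we have $\tau_N\le C/G(N)$.*

PROOF. Put $\delta=3^{-k/2}/2$ and let $n\ge N_0(k,\delta)$. Start with $A_0=Q_n$. While $|A_j|>\delta$, consider the bundles satisfying (14) for $A_j$ in dimension $n$. Choose one for which the left side is at least half of its supremum, and remove its interior from $A_j$ to obtain $A_{j+1}$.

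This process stops. Otherwise $\bigcap_jA_j$ would have volume at least $\delta$. The bundle supplied for it by Theorem 3 would be eligible at every step, so every step would remove a volume bounded away from zero. Summing (14), we conclude that finitely many bundles of total cost at most $C/G(n)$ cover $Q_n\setminus A$, where $A$ is compact and $|A|\le\delta$.

Write $Q_N=Q_n\times Q_{n'}$ with $n=\lceil N/2\rceil$ and $n'=\lfloor N/2\rfloor$. The product of a bundle in $\mathbb R^n$ with $Q_{n'}$ is a bundle of the same cost. The product of $A$ with a bundle in $\mathbb R^{n'}$ is a bundle whose cost is multiplied by $|A|$. Hence, for $N\ge2N_0$,

$$\tau_N\le C/G(n)+\delta\tau_{n'}.\tag{20}$$

Since $G(N)\le3^{k/2}G(n')$, this yields $G(N)\tau_N\le C+\frac12G(n')\tau_{n'}$. By induction it remains to bound $G(N)\tau_N$ for $k<N<2N_0$.

For planes, $\tau_N\le1$ suffices. For curves, take $S=\{(t,T_d(t),0,\dots,0):t\in\mathbb R\}$, where $T_d$ is the Chebyshev polynomial. The identity $T_d(\cos x)=\cos dx$ shows that, for $|y_2|\le1$, the solutions of $T_d(t)=y_2$ are $\pi/d$-dense in $[-1,1]$. The bundle with base $[-\pi/d,\pi/d]\times\{0\}\times Q_{N-2}$ therefore covers $Q$. Thus $\tau_N\le2\pi/d$, which gives a bound independent of $d$. ∎

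We can now prove the main result.

**Theorem 5.** *For either admissible class and all $N>k$,*

$$cG(N)\le\liminf_{\rho\to0}\frac pv\le\limsup_{\rho\to0}\frac pv\le CG(N),\tag{21}$$

$$\frac{c\,\theta_N}{G(N)}\le\liminf_{\rho\to0}vK_{\rm det}\le\limsup_{\rho\to0}vK_{\rm det}\le\frac{C\,\theta_{N-k}}{G(N)}.\tag{22}$$

*The constants are absolute for curves and depend only on $k$ for planes.*

PROOF. The first inequality of (21) and the last of (22) follow from Theorems 1 and 4. For the others, put

$$H_0=\{y\in Q:\big|\|y\|^2-N/12\big|\le\sqrt N/2\}.$$

For uniform $y\in Q$, the variable $\|y\|^2$ has mean $N/12$ and variance $N/180$. Chebyshev's inequality gives $|H_0|\ge44/45$.

Put $s=\rho\eta$ and $\rho'=\rho\sqrt{1+3k/N}$. We claim that, for small $\rho$ and uniformly in admissible $S$, the set $\{y\in H_0:\operatorname{dist}(y,S)\le\rho\}$ is covered by at most

$$|S\cap H|_k\,s^{-k}+O_{N,d}(1)\tag{23}$$

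balls of radius $\rho'$. Let $x$ be a point of $S$ nearest to such a point $y$.

If $S$ is a plane, tile it by cubes of side $s$. A cube containing $x$ lies in $H$ for small $\rho$, and its centre is within $(\rho^2+ks^2/4)^{1/2}\le\rho'$ of $y$. The centres of the cubes contained in $H$ therefore suffice.

If $S=\gamma(\mathbb R)$, cut the intervals forming $\gamma^{-1}(H)$ at the zeros of $\gamma'$. Cut them also at the roots of those polynomials $(\gamma_i')^2-(j/N)^2\|\gamma'\|^2$, with $1\le i\le N$ and $0\le j\le N$, that do not vanish identically. This produces $O_{N,d}(1)$ arcs. Inside each arc, every coordinate of the unit tangent varies by at most $1/N$, so the tangent varies by at most $\eta$. Place centres at the ends of the arcs and at arc-length spacing at most $s$. For small $\rho$ the point $x$ lies in $H$. Either it is a centre, or $y-x$ is orthogonal to the tangent at $x$. In the latter case a neighbouring centre is at squared distance at most $\rho^2+s^2+2\rho s\eta=\rho'^2$ from $y$. The claim follows.

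The inequality $\omega_j/\omega_{j-1}\le\sqrt{2\pi/j}$ gives $\omega_N\rho'^Ns^{-k}\le Cv$. By Theorem 2, the balls in (23) have total volume at most $CG(N)v$ for small $\rho$. Averaging the probability in (5) over $H_0$ proves the upper bound in (21). For a successful deterministic scheme, all these balls together cover $H_0$. Hence

$$K_{\rm det}\cdot CG(N)v\ge(\theta_N-o(1))|H_0|,$$

which proves the lower bound in (22). ∎

By (6) and (8), the saving over the best randomized nested scheme at fixed reliability $P\in(0,1)$ is of order $G(N)$, with constants depending also on $P$. By (7) and (8), every limit point of $K^{\rm nest}_{\rm det}/K_{\rm det}$ as $\rho\to0$ lies between $cG(N)$ and $CG(N)\ln N$.

## 4. Operational characteristics of random lines and planes

In this section the admissible sets are lines ($k=d=1$) or two-dimensional planes ($k=2$). Both are called flats, and in both cases $G(N)=N^{k/4}$. By (6), the quantity $p$ determines the initial slope of the best operational characteristic. We now find its exact asymptotics.

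Let $\varphi$ be the standard normal density, and put

$$F(z)=\int_{\mathbb R}\varphi(z-s^2)\,ds,\qquad b_1=\frac{\max F}{\pi},\qquad b_2=\frac{\varphi(0)}\pi.\tag{24}$$

**Theorem 6.** *For lines and for two-dimensional planes, both the lower and the upper limit of $p(\rho)/v(\rho)$ as $\rho\to0$ equal*

$$(a_k+o(1))N^{k/4}\quad\text{as }N\to\infty,\qquad\text{where } a_k=\frac1{180^{k/4}\,b_k}.\tag{25}$$

Numerically, $a_1\approx0.84$ and $a_2=\pi^{3/2}/\sqrt{90}\approx0.587$.

PROOF. In dimension $n$ put $\sigma=\sqrt{n/180}$ and $Z(y)=(\|y\|^2-n/12)/\sigma$. For uniform $y\in Q_n$, the variable $Z$ is asymptotically standard normal.

*Step 1. The upper bound.* Here $n=N$. Let $h\ge0$ be continuous with compact support, and suppose that $\int_{\mathbb R^k}h(z+\|s\|^2)\,ds\le1$ for all $z$. The integral of $h(Z)$ over any flat is then at most $\sigma^{k/2}$. Its integral over the $\rho$-neighbourhood of the flat is at most $\sigma^{k/2}v$. Consequently,

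$$p(\rho)\int_Qh(Z(y))\,dy\le\sigma^{k/2}v(\rho).\tag{26}$$

The integral tends to $\int h\varphi$ as $N\to\infty$. For $k=1$, let $h$ increase to the function equal to $\pi^{-1}(z_0-z)^{-1/2}$ for $z<z_0$ and to zero otherwise, where $z_0$ maximizes $F$. For $k=2$, let $h$ have integral $1/\pi$ and concentrate at zero. In both cases the condition on $h$ holds and $\int h\varphi\to b_k$. This proves the upper bound. These limiting weights are the classical ones used for cylinder coverings of a ball [10, 18].

*Step 2. A univariate weight.* Write $I_ku(z)=\int_{\mathbb R^k}u(z-\|s\|^2)\,ds$. For every $\delta\in(0,1)$ there is a continuous, compactly supported $u\ge0$ with

$$\int u\le b_k,\qquad\int(\varphi-I_ku)_+<\delta.\tag{27}$$

For $k=2$ we have $I_2u(z)=\pi\int_{-\infty}^zu$, so it suffices to place mass $b_2$ far to the left.

For $k=1$, integration by parts gives $F''+zF'+F/2=0$. Every critical point of the positive function $F$ is therefore a strict maximum. Since $F$ vanishes at $\pm\infty$, it has exactly one critical point, and $\int(F')_+=\max F$. Moreover, $I_1F'=I_2\varphi'=\pi\varphi$. Thus $u_0=(F')_+/\pi$ has integral $b_1$ and satisfies $I_1u_0\ge\varphi$. A sufficiently wide continuous cut-off of $u_0$ gives (27).

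Fix $R$ so large that (27) remains true when the integral defining $I_k$ is restricted to $\|s\|\le R$. Put $w=u/\varphi$.

*Step 3. The random flat.* Let $X$ be uniform on $Q_n$, and let $U_1,\dots,U_n$ be uniform on the unit sphere of $\mathbb R^k$, all independent. Let $V$ be the $n\times k$ matrix with rows

$$V_i=\beta\,(\tfrac14-X_i^2)\,U_i,\qquad\beta^2=k\sqrt{5/n}.\tag{28}$$

Put $Y(s)=X+Vs$ and $S_0=Y(\mathbb R^k)$. For $k=1$ this is a perturbation of the type used in [12], with a particular profile.

Since $\mathbb E(\frac14-X_i^2)^2=1/30$, we have $V^{\mathsf T}V/\sigma\to\mathrm{Id}$ in probability. For fixed $s$, the variable $\langle X,Vs\rangle$ has mean zero and variance $O(\sqrt n)$. Hence

$$Z(Y(s))-Z(X)\to\|s\|^2\quad\text{in probability}.\tag{29}$$

For $|a|<1$, the map $x\mapsto x+a(\frac14-x^2)$ is a diffeomorphism of $[-\frac12,\frac12]$. It carries the uniform distribution to the density

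$$(1-4ay+a^2)^{-1/2}=\sum_{j\ge0}a^j\ell_j(2y),$$

where $\ell_j$ are the Legendre polynomials. Averaging over $a=\beta\langle U_i,s\rangle$ shows that the independent coordinates of $Y(s)$ have density

$$1+\|s\|^2\sqrt{5/n}\;\ell_2(2y)+(\mathbb Ea^4)\,\ell_4(2y)+O(n^{-3/2}),$$

with $\mathbb Ea^4=O(1/n)$. We have $\sum_i\ell_2(2y_i)=\sqrt{n/5}\,Z(y)$. The uniform means of $\ell_2(2y)^2$ and $\ell_4(2y)$ are $1/5$ and $0$. Taking logarithms and applying the law of large numbers, we find that the density $\Lambda_s$ of $Y(s)$ satisfies

$$\Lambda_s(y)\,\frac{\varphi(Z(y))}{\varphi(Z(y)-\|s\|^2)}=\Lambda_s(y)\,e^{-\|s\|^2Z(y)+\|s\|^4/2}\to1\tag{30}$$

in probability for uniform $y\in Q_n$.

Define a measure by $\nu(A)=\sigma^{-k/2}\,\mathbb E\big[w(Z(X))\,|A\cap S_0|_k\big]$. Uniformly over Borel sets $A\subset Q_n$, as $n\to\infty$,

$$\begin{aligned}\nu(A)&\ge\int_{\|s\|\le R}\mathbb E\big[w(Z(X))\mathbf 1_A(Y(s))\big]\,ds-o(1)\\&\ge\int_{\|s\|\le R}\int_Aw(Z(y)-\|s\|^2)\,\Lambda_s(y)\,dy\,ds-o(1)\\&\ge\int_A\int_{\|s\|\le R}\frac{u(Z(y)-\|s\|^2)}{\varphi(Z(y))}\,ds\,dy-o(1).\end{aligned}\tag{31}$$

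The first line uses the convergence of $V^{\mathsf T}V/\sigma$. The second uses (29) and the uniform continuity of $w$. The third uses (30) and the boundedness of the last integrand. In each line, bounded convergence applies to the integration in $s$. By (27) and the central limit theorem, for large $n$,

$$\nu(A)\ge|A|-2\delta\qquad\text{for all Borel }A\subset Q_n.\tag{32}$$

*Step 4. Passage to every point.* By (32), $\nu$ dominates a measure with density $D_0\le\mathbf 1_{Q_n}$ satisfying $\int_{Q_n}(1-D_0)\le2\delta$. Let $\xi$ be an independent vector, uniform in a small ball centred at zero. The convolution of $\nu$ with the law of $\xi$ has the continuous density

$$D_1(y)=\sigma^{-k/2}\,\mathbb E\big[w(Z(X))\,\kappa(\operatorname{dist}(y,S_0))\big].$$

Here $\kappa$ is the uniformly continuous radial density of the projection of $\xi$ onto a subspace of codimension $k$. If the ball is small enough, continuity of translations in $L^1$ gives $\int_{Q_n}(1-D_1)_+\le3\delta$. The compact set $A=\{y\in Q_n:D_1(y)\le1-\sqrt\delta\}$ then has volume at most $3\sqrt\delta$.

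Fix $\chi\in(0,1)$ and write $N=n+n'$ with $n'=\lfloor\chi N\rfloor$. We combine two sampling rules in $Q_n\times Q_{n'}$.

The first rule draws $S_0$ from its distribution reweighted by $w(Z(X))/\mathbb Ew(Z(X))$. It shifts this flat by $\xi$ and fixes the remaining coordinates uniformly in $Q_{n'}$. Let $(y,y')$ be at distance at least $\rho$ from the boundary of $Q$. The resulting flat passes within $\rho$ of this point with probability

$$v(\rho)\,\frac{D_1(y)+o(1)}{\sigma^{-k/2}\,\mathbb Ew(Z(X))}\qquad(\rho\to0),$$

uniformly in $(y,y')$. For $y\notin A$ this is at least $(1-o(1))v/m_1$, where

$$m_1=\frac{\sigma^{-k/2}\,\mathbb Ew(Z(X))}{1-\sqrt\delta}.$$

By Theorem 4, the set $A\times Q_{n'}$ is covered by bundles of total cost at most $m_2=C\sqrt\delta\,(n')^{-k/4}$. The second rule samples from these bundles as in Theorem 1.

Mix the two rules in the proportion $m_1:m_2$, and treat the boundary layer as in Theorem 1. This gives $\liminf_{\rho\to0}p/v\ge1/(m_1+m_2)$. Since $\mathbb Ew(Z(X))\to\int u\le b_k$,

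$$\limsup_{N\to\infty}N^{k/4}(m_1+m_2)\le\frac{180^{k/4}b_k}{(1-\sqrt\delta)(1-\chi)^{k/4}}+\frac{C\sqrt\delta}{\chi^{k/4}}.$$

Letting $\delta\to0$ and then $\chi\to0$ proves the lower bound in (25). ∎

## 5. Conclusion

For Lipschitz minimization over a high-dimensional cube at high accuracy, the nested scheme solves more subproblems than necessary by a factor that grows as a power of the dimension. Among randomized schemes of fixed reliability less than one, this factor has exact order $d\,N^{1/2-1/(4d)}$ for polynomial curves and $N^{(k-1)/2}$ for planes of fixed dimension $k\ge2$. For lines and two-dimensional planes, the leading constant of the optimal success probability has also been found.

The accuracy tends to zero before the dimension grows, and the construction in Theorem 4 is an existence proof. Larger subproblems require more trials, so no saving in evaluations of $f$ is asserted. In the deterministic case the upper and lower bounds differ, apart from constants, by the ratio $\theta_{N-k}/\theta_N=O(\ln N)$ of covering densities. Removing this gap and finding the exact constants for $d\ge2$ or $k\ge3$ remain open.
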